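# Minimax rates and Pareto priors for weak Besov balls: a short proof

Claude

*Autonomous unpublished manuscript*

**Summary**

Rivoirard (2006) found the minimax rates for weak Besov balls under Besov losses, in the regular and critical zones. He also showed that certain truncated Pareto priors are asymptotically least favorable for these balls, although their draws fall outside the corresponding strong balls. We give a short proof of both parts of this theorem. The upper bound is an integration of the inequality defining the ball. The Bayes risk is bounded below, for all losses and in both zones, by one two-point inequality. All support properties follow from one concentration event. The only outside tool beyond calculus is Chernoff's bound for a binomial variable.

**Keywords:** asymptotically least favorable priors, minimax risk, Pareto distribution, soft thresholding, two-point inequality, weak Besov spaces.

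## 1 Introduction

A weak Besov ball restricts the number of wavelet coefficients that may exceed each given size. Such conditions describe the functions that thresholding estimates at a prescribed rate (Cohen, DeVore, Kerkyacharian and Picard (2001)). Theorem 1 of Rivoirard (2006) shows that these balls have the same minimax rates as the smaller strong Besov balls, and it exhibits least favorable priors that distinguish the two. It extends the work of Johnstone (1994) on weak $l_p$ balls, and it is proved by the minimax Bayes method of Pinsker (1980) and Donoho and Johnstone (1994b). We know of no other proof of the whole theorem.

The original argument computes two univariate risks with their exact asymptotic constants. The theorem concerns only orders of magnitude, and we replace both computations by inequalities that take a few lines.

The first issue is the upper bound. Rivoirard applies the minimax theorem, identifies the worst prior for soft thresholding, evaluates its threshold risk (his Theorem 2), and solves an optimization problem across levels. We fix the thresholds in advance. The resulting risk bound is linear in the counting functions of the coefficients, so one calculation controls both the minimax risk and the Bayes risks. The ingredients are classical. The univariate bound is a crude oracle inequality in the manner of Donoho and Johnstone (1994a), based on the shrinkage property used by Donoho (1995). Thresholds proportional to $\sqrt{j-j_*}$ come from Delyon and Juditsky (1996), and counting functions are used in this way by Cohen *et al.* (2001).

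The second issue is the Bayes risk of the Pareto prior, and here the saving is largest. The original proof (his Theorem 3 and Lemmas 2–5) locates the Bayes estimator, and it analyzes the posterior median separately. We compare the risks of an arbitrary estimator on two intervals, one in the bulk of the prior and one in its tail. The comparison is an elementary relative of the constrained risk inequalities of Brown and Low (1996) and Duchi and Ruan (2018). It yields the minimax lower bound in both zones, so we do not need the lower bound for strong balls of Donoho, Johnstone, Kerkyacharian and Picard (1997).

The last issue is the support of the prior. We keep Rivoirard's reduction to uniform variables. A two-sided relative error bound then shows both that a draw lies in the parameter set and that it lies outside the strong ball.

Sections 2 and 3 give the definitions. Section 4 describes the prior and states the theorem, and section 5 contains the entire proof. A few conventions left open in the original statement have to be specified, and the appendix shows why they are needed.

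## 2 Strong and weak Besov balls

We identify a function on $[0,1]$ with its coefficients $\beta=(\beta_{jk})_{j\ge-1,\,k\in\mathcal I_j}$ in a compactly supported wavelet basis. The only property of the basis that we use is that $n_j=|\mathcal I_j|$ satisfies $2^j\le n_j\le 2^j+D$ for a fixed $D$.

Let $0<s,p,q,C<\infty$ and put $a=s+\frac12$. The strong ball $\mathcal B_{s,p,q}(C)$ is defined by

$$\|\beta\|_{\mathcal B_{s,p,q}}^q=\sum_j 2^{jaq}\Big(2^{-j}\sum_k|\beta_{jk}|^p\Big)^{q/p}\le C^q,$$

with the usual modification when $q=\infty$. With $N(j,t)=\#\{k:|\beta_{jk}|>t\}$, the weak ball $\mathcal{WB}_{s,p,q}(C)$ is defined by

$$t^q\sum_j 2^{jaq}\big(2^{-j}N(j,t)\big)^{q/p}\le C^q\qquad\text{for all }t>0. \tag{1}$$

This says that $(2^{j(ap-1)}N(j,t))_j$ has $l_{q/p}$ quasi-norm at most $(C/t)^p$. The condition therefore weakens as $q$ increases.

## 3 Minimax risk and asymptotically least favorable priors

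We observe $y_{jk}=\beta_{jk}+\varepsilon z_{jk}$, where the $z_{jk}$ are independent standard Gaussian variables. The loss is $\|\hat\beta-\beta\|^{p'}_{\mathcal B_{s',p',p'}}$, with $0\le s'<s$ and $1\le p'<\infty$. Put

$$\vartheta=\frac{s-s'}{a},\qquad \nu=p'(1-\vartheta),\qquad M=\frac C\varepsilon,\qquad L=\log M.$$

Since $\nu<p'$ and $a\nu=p'(s'+\frac12)$, the regular and critical zones of Rivoirard (2006) are

$$\mathcal R=\{p>\nu\},\qquad \mathcal C=\{p=\nu\}.$$

As in that paper, the parameter set $\Theta$ and a cutoff level $j_\eta$ depend on the zone:

- On $\mathcal R$, $\Theta=\mathcal{WB}_{s,p,q}(C)$ and $j_\eta=\infty$.
- On $\mathcal C$, $\Theta=\mathcal{WB}_{s,p,q}(C)\cap\mathcal B_{\eta,p',\infty}(C)$ and $j_\eta=\lfloor\frac{\vartheta}{\eta-s'}\log_2M\rfloor$.

There $\eta-s'$ is positive and small. Here any $\eta\in(s',s)$ is allowed. The minimax risk and the Bayes risk of a prior $\pi$ are

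$$R_\varepsilon=\inf_{\hat\beta}\sup_{\beta\in\Theta}\mathbb E_\beta\|\hat\beta-\beta\|^{p'}_{\mathcal B_{s',p',p'}},\qquad B(\pi)=\inf_{\hat\beta}\mathbb E_\pi\mathbb E_\beta\|\hat\beta-\beta\|^{p'}_{\mathcal B_{s',p',p'}}.$$

Let $\mathcal M_q$ be the class of priors under which $\beta_{jk}=0$ for $j\ge j_\eta$, and which satisfy (1) with $\mathbb E_\pi N(j,t)$ in place of $N(j,t)$. Rivoirard works with this class when $q\ge p$, and with its closed convex hull when $q<p$. As $\mathcal M_p$ is closed and convex, his class always lies between $\mathcal M_q$ and $\mathcal M_{p\vee q}$.

We write $f\lesssim g$ if $f$ is at most a constant times $g$ for all small $\varepsilon$, and $f\approx g$ if also $g\lesssim f$. A family $\pi_\varepsilon$ is *asymptotically least favorable* for the weak ball if:

- $\pi_\varepsilon\in\mathcal M_q$ and $B(\pi_\varepsilon)\approx\sup\{B(\pi):\pi\in\mathcal M_{p\vee q}\}$;
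- $B(\pi_\varepsilon)\approx R_\varepsilon$;
- $\mathbb P_{\pi_\varepsilon}(\beta\notin\Theta)\le\exp(-M^\tau)$ for some $\tau>0$ and all small $\varepsilon$.

## 4 Results and discussion

### 4.1 Notations and construction of the prior

The construction is Rivoirard's. Let $\gamma=\gamma_\varepsilon\to1$, with $\gamma-1$ bounded below by a negative power of $L$. On $\mathcal C$, fix $\kappa>1$ such that

$$\kappa(ap-1)<ap,\qquad \kappa(\eta-s')<s-s'. \tag{2}$$

This covers the original range $1<\kappa<2ap/(2ap-1)$ with $\eta-s'$ small. Define the integers $j_*$ and, on $\mathcal C$, $j^*$ by

$$M^{1/a}<2^{j_*}\le2M^{1/a},\qquad M^{\kappa/a}<2^{j^*}\le2M^{\kappa/a}.$$

By (2), $j_\eta-j^*\to\infty$. We call the levels $j<j_*$ *coarse*. The *active* levels are

- the single level $j_*$, on $\mathcal R$;
- the single level $j^*$, on $\mathcal C$ with $q\le p$;
- the levels $j_*,\dots,j^*$, on $\mathcal C$ with $q>p$.

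Their number is denoted by $m$. Put $\alpha_j=V2^{-ja}$ at coarse levels, where $V\ge0$. In the third case put $\alpha_j=Vj2^{-ja}$ at active levels. In all cases the scales are normalized by

$$(j_*+1)V^q+A=(M/\gamma)^q,\qquad\text{where }A=\sum_{j\text{ active}}2^{jaq}\alpha_j^q. \tag{3}$$

In the first two cases this leaves $V$ free. We allow every choice such that

$$A\ge\rho\,(M/\gamma)^q \tag{4}$$

for a fixed $\rho\in(0,1)$. In the third case $m\approx j_*\approx j^*\approx L$ and $A\ge mj_*^qV^q$, so (4) is automatic for small $\varepsilon$. The terms of $A$ are comparable to each other, whence

$$\alpha_j\approx M\,m^{-1/q}\,2^{-ja}\qquad(j\text{ active}). \tag{5}$$

We next choose truncation points $\mu_j$. On $\mathcal C$, (5) shows that the active $\alpha_j$ tend to $0$ uniformly. Of the original definition of $\mu_j$ we retain only the consequence

$$\mu_j^2\sim2\log\alpha_j^{-p}\qquad\text{uniformly over active }j. \tag{6}$$

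In particular, $\mu_j\lesssim\sqrt L$ and $\mu_j/\alpha_j\to\infty$. On $\mathcal R$ we have $\alpha_{j_*}\approx1$, and the original definition does not determine $\mu_{j_*}$. We allow every choice such that

$$\frac{\log(\mu_{j_*}/\alpha_{j_*})}{\gamma-1}\to+\infty,\qquad \mu_{j_*}^p\le2^{(1-\rho)j_*}, \tag{7}$$

for example $\mu_{j_*}=2\alpha_{j_*}$.

Under $\pi_\varepsilon$ the coefficients are independent and symmetric, with

$$|\beta_{jk}|=\begin{cases}\varepsilon\alpha_j& j\text{ coarse},\\ \varepsilon\min(\alpha_jX_{jk},\mu_j)& j\text{ active},\\ 0&\text{otherwise.}\end{cases}$$

Here the $X_{jk}$ are Pareto($p$) variables: $\mathbb P(X_{jk}>x)=x^{-p}$ for $x\ge1$.

### 4.2 Main result and comments

**Theorem 1** (Rivoirard (2006)). *In the setting above, let*

$$\Psi=\begin{cases}C^{p'(1-\vartheta)}\varepsilon^{p'\vartheta}&\text{on }\mathcal R,\\[2pt] C^{p'(1-\vartheta)}\varepsilon^{p'\vartheta}\big(\log\frac C\varepsilon\big)^{\frac{p'\vartheta}2+(1-\frac pq)_+}&\text{on }\mathcal C.\end{cases}$$

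- *There are positive constants $C_1,C_2$ such that*
$$C_1\le\liminf_{\varepsilon\to0}R_\varepsilon/\Psi\le\limsup_{\varepsilon\to0}R_\varepsilon/\Psi\le C_2.$$
*They depend only on $s,p,q,s',p'$, except that on $\mathcal C$ the constant $C_2$ also depends on $\eta$, as does $C_1$ when $\eta>(s+s')/2$.*

- *The prior $\pi_\varepsilon$ is asymptotically least favorable for $\mathcal{WB}_{s,p,q}(C)$, and $\mathbb P_{\pi_\varepsilon}(\beta\in\mathcal B_{s,p,q}(C))\to0$.*

In the second part the implied constants may also depend on the fixed numbers $\eta,\kappa,\rho$. The proof shows that the last probability is exponentially small as well.

**Remark 1.** We have made four points explicit: the restriction $\eta<s$, conditions (4) and (7), and the fact that $\pi_\varepsilon$ maximizes the Bayes risk up to a constant factor, which is also what the original proof addresses. Section 6 shows that the statement is false if any of them is simply dropped.

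**Remark 2.** We do not recover the exact constants in Rivoirard's auxiliary Theorems 2 and 3, and our thresholds differ from those of his Remark 1. Neither is part of Theorem 1.

## 5 Proof of Theorem 1

Write $r=p'$. Dividing the data and the coefficients by $\varepsilon$ replaces $(C,\varepsilon)$ by $(M,1)$, and it divides $\Psi$ and all risks by $\varepsilon^r$. We work in these units, with $M$ large. The loss is

$$\sum_j2^{ja\nu}\,2^{-j}\sum_k|\hat\beta_{jk}-\beta_{jk}|^r,$$

and

$$\Psi=M^\nu\ \text{ on }\mathcal R,\qquad \Psi=M^pL^{\frac{r-p}2+(1-\frac pq)_+}\ \text{ on }\mathcal C.$$

We shall use several times the identity

$$\sum_k\min(|\beta_{jk}|,T)^u=\int_0^Tut^{u-1}N(j,t)\,dt\qquad(u>0,\ T\ge0). \tag{8}$$

### 5.1 Upper bound

Let $d_\lambda(x)=\mathrm{sign}(x)(|x|-\lambda)_+$. Define $\hat\beta_{jk}=0$ for $j\ge j_\eta$, and otherwise

$$\hat\beta_{jk}=d_{\lambda_j}(y_{jk}),\qquad \lambda_j=2\sqrt{a\nu\,(j-j_*)_+}.$$

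**Proposition 1.** *The risk of $\hat\beta$, averaged over $\pi$, is $\lesssim\Psi$ uniformly over all $\pi\in\mathcal M_{p\vee q}$ and all point masses $\pi$ on $\Theta$. The constant depends only on $s,p,q,s',p'$ and, on $\mathcal C$, on $\eta$.*

**Proof.** If $|z|\le\lambda$, then $d_\lambda(\xi+z)$ lies between $0$ and $\xi$, and within $2\lambda$ of $\xi$. If $|z|>\lambda$, it lies within $2|z|$ of $\xi$. So for $z\sim\mathcal N(0,1)$,

$$\mathbb E|d_\lambda(\xi+z)-\xi|^r\le\min(|\xi|,2\lambda)^r+Ke^{-\lambda^2/4}, \tag{9}$$

where $K=\mathbb E[(2|z|)^re^{z^2/4}]<\infty$. Since $n_j\le2^{j+1}$ except at finitely many levels, the last term of (9) contributes at most

$$K\sum_j2^{ja\nu}\,2^{-j}n_j\,e^{-a\nu(j-j_*)_+}\lesssim2^{j_*a\nu}\lesssim M^\nu$$

to the risk. The levels $j\ge j_\eta$ matter only for point masses on $\mathcal C$. There the constraint $\beta\in\mathcal B_{\eta,r,\infty}(M)$ bounds their contribution by

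$$M^r\sum_{j\ge j_\eta}2^{-jr(\eta-s')}\lesssim M^{r-r\vartheta}=M^\nu.$$

Put $G_j(t)=2^{-j}\mathbb E_\pi N(j,t)$. By (8), it remains to bound

$$S=\sum_{j_*<j<j_\eta}2^{ja\nu}\int_0^{2\lambda_j}rt^{r-1}G_j(t)\,dt.$$

With $\bar q=p\vee q$, every prior under consideration satisfies

$$\sum_j\big(2^{jap}G_j(t)\big)^{\bar q/p}\le(M/t)^{\bar q}. \tag{10}$$

On $\mathcal R$, let $u$ be the midpoint of $(\nu,p\wedge r)$. For $j>j_*$ we have $G_j(t)\le2$ and, by (10), $G_j(t)\le(M2^{-ja}/t)^p$. Hence $G_j(t)\le2(M2^{-ja}/t)^u$, and

$$S\lesssim M^u\sum_{j>j_*}2^{-ja(u-\nu)}(j-j_*)^{(r-u)/2}\lesssim M^u2^{-j_*a(u-\nu)}\le M^\nu.$$

On $\mathcal C$, where $\nu=p<r$, Hölder's inequality and (10) give

$$\sum_{j_*<j<j_\eta}2^{jap}G_j(t)\le j_\eta^{1-p/\bar q}(M/t)^p.$$

Since $j_\eta\lesssim L$ and $\lambda_{j_\eta}\lesssim\sqrt L$,

$$S\le j_\eta^{(1-p/q)_+}M^p\int_0^{2\lambda_{j_\eta}}rt^{r-p-1}\,dt\lesssim\Psi.\qquad\square$$

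### 5.2 The Bayes risk of $\pi_\varepsilon$

**Lemma 1.** *Let $\xi$ be symmetric with $|\xi|=\min(\alpha X,\mu)$, where $X$ is Pareto($p$), and let $z\sim\mathcal N(0,1)$ be independent of $\xi$. For every measurable $d$ and every $t$ with $0<\alpha\le t\le\mu$,*

$$\mathbb E|d(\xi+z)-\xi|^r\ge2^{-r-1}(1-2^{-p})\,t^r\min\{(\alpha/t)^p,\ e^{-8t^2}\}.$$

**Proof.** Let $Q(u)=\mathbb E|d(u+z)-u|^r$, let $\phi$ be the standard Gaussian density, and take $v<u$. For $x\le u$ we have $\phi(x-u)\le e^{(u-v)^2/2}\phi(x-v)$. By convexity of $|\cdot|^r$,

$$Q(u)+e^{(u-v)^2/2}Q(v)\ge\int_{-\infty}^u\big(|d(x)-u|^r+|d(x)-v|^r\big)\phi(x-u)\,dx\ge2^{-r}(u-v)^r.$$

If $u\in[t,2t]$ and $v\in[-2\alpha,-\alpha]$, then $t\le u-v\le4t$. The conditional means $Q_+$ and $Q_-$ of $Q(\xi)$ on these two intervals therefore satisfy

$$Q_++e^{8t^2}Q_-\ge2^{-r}t^r.$$

Put $c=(1-2^{-p})/2$. Because $t\le\mu$, the event $\alpha X\in[t,2t]$ implies $|\xi|\in[t,2t]$. So the first interval has probability at least $c(\alpha/t)^p$, and likewise the second has probability at least $c$. Thus

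$$\mathbb EQ(\xi)\ge c\big[(\alpha/t)^pQ_++Q_-\big]\ge c\min\{(\alpha/t)^p,e^{-8t^2}\}\,2^{-r}t^r.\qquad\square$$

**Proposition 2.** *We have $B(\pi_\varepsilon)\gtrsim\Psi$, with a constant depending only on $s,p,q,s',p',\kappa,\rho$.*

**Proof.** Under $\pi_\varepsilon$ the pair $(\beta_{jk},y_{jk})$ is independent of the other observations. Conditioning on them, we may apply Lemma 1 to each active coordinate of any estimator.

On $\mathcal R$, take $t=\alpha_{j_*}\approx1$. Each active coordinate has risk $\gtrsim1$, so $B(\pi_\varepsilon)\gtrsim2^{j_*a\nu}\ge M^\nu$.

On $\mathcal C$, take $t^2=p(\kappa-1)L/16$ and consider the active levels $j\ge(j_*+j^*)/2$. There are at least $m/2$ of them. By (3) they satisfy

$$\alpha_j^p\le(M2^{-ja})^p\le M^{-p(\kappa-1)/2}=e^{-8t^2}.$$

Together with (6), this gives $\alpha_j\le1\le t\le\mu_j$ for large $M$. By Lemma 1, each coordinate at such a level has risk $\gtrsim\alpha_j^pt^{r-p}$. By (5), $2^{jap}\alpha_j^p\approx M^pm^{-p/q}$. Summing over these levels, we obtain

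$$B(\pi_\varepsilon)\gtrsim m^{1-p/q}M^pL^{(r-p)/2}\approx\Psi.\qquad\square$$

### 5.3 The support of $\pi_\varepsilon$

Probabilities and expectations in this section refer to $\pi_\varepsilon$. Put $\delta=\gamma^{p/2}-1\approx\gamma-1$. At an active level, $2^{-j}n_j\le1+\delta$ for large $M$, and

$$\mathbb EN(j,t)=n_j\min\{1,(\alpha_j/t)^p\}\,\mathbb 1_{t<\mu_j}. \tag{11}$$

We use Chernoff's bound in the following form (Mitzenmacher and Upfal (2005), Chapter 4). If $T$ is binomial with mean $i$ and $0<x<1$, then $\mathbb P(|T-i|>xi)\le2e^{-x^2i/3}$.

**Lemma 2.** *For some $\tau>0$ and all large $M$, with probability at least $1-\exp(-M^\tau)$,*

$$|N(j,t)-\mathbb EN(j,t)|\le\delta\,\mathbb EN(j,t)\qquad\text{for all active }j\text{ and all }t>0. \tag{12}$$

**Proof.** We first check that $h_j=n_j(\alpha_j/\mu_j)^p\ge M^{2\tau}$ at all active levels, for some $\tau>0$. On $\mathcal R$, (7) gives $h_{j_*}\gtrsim M^{\rho/a}$. On $\mathcal C$, (5) and (6) give

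$$h_j\gtrsim M^p2^{j(1-ap)}L^{-p/q-p/2}.$$

The factor $M^p2^{j(1-ap)}$ is monotone in $j$. It has order $M^{1/a}$ at $j_*$ and order $M^{(ap-\kappa(ap-1))/a}$ at $j^*$, and the last exponent is positive by (2).

For $0\le x\le n_j$, let $T_j(x)=\#\{k:n_jX_{jk}^{-p}<x\}$. This variable is nondecreasing in $x$. It is binomial with mean $x$, since $X_{jk}^{-p}$ is uniform on $(0,1)$. For $t\ge\mu_j$ both sides of (12) vanish. For $t<\mu_j$ we have $N(j,t)=T_j(x)$ with $x=\mathbb EN(j,t)\in[h_j,n_j]$.

Suppose that $|T_j(i)-i|\le\delta i/2$ for all active $j$ and all integers $i\in[h_j-1,n_j]$. Comparing $x$ with its two neighboring integers gives

$$|T_j(x)-x|\le1+\delta(x+1)/2\le\delta x,$$

because $\delta h_j\to\infty$. So (12) holds. The number of pairs $(j,i)$ is bounded by a power of $M$, and each fails with probability at most $2\exp(-\delta^2(M^{2\tau}-1)/12)$. Since $1/\delta$ is bounded by a power of $L$, a union bound completes the proof. $\square$

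**Proposition 3.** *For large $M$, we have $\pi_\varepsilon\in\mathcal M_q$, and every draw satisfying (12) lies in $\Theta\setminus\mathcal B_{s,p,q}(M)$.*

**Proof.** *The weak ball.* At active levels, (11) and (12) give

$$2^{-j}N(j,t)\le(1+\delta)^2(\alpha_j/t)^p=(\gamma\alpha_j/t)^p. \tag{13}$$

These levels thus contribute at most $\gamma^qA$ to the left side of (1). A coarse level contributes only if $2^{ja}<V/t$. Summing a geometric series, we see that the coarse levels contribute $O(V^q)$ uniformly in $t$, hence at most $(j_*+1)V^q$ for large $M$. By (3) the total is at most $M^q$.

The same bounds hold with $\mathbb EN$ in place of $N$, and all active levels are below $j_\eta$. So $\pi_\varepsilon\in\mathcal M_q$.

*The additional constraint on $\mathcal C$.* We need $2^{jr(\eta+1/2)}2^{-j}\sum_k|\beta_{jk}|^r\le M^r$ for every $j$. At coarse levels the left side is $O(V^r)$ because $\eta<s$, and $V=o(M)$ by (3). At active levels $\gamma\alpha_j\le M2^{-ja}$, so (8) and (13) bound the left side by

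$$\frac r{r-p}\,2^{jr(\eta-s')}M^p\mu_j^{r-p}\lesssim M^{p+\kappa r(\eta-s')/a}L^{(r-p)/2}.$$

By (2), the exponent of $M$ is less than $p+r\vartheta=r$.

*The strong ball.* Put $w=1+(\gamma^q-1)/\rho$. At active levels, (8), (11) and (12) give

$$2^{-j}\sum_k|\beta_{jk}|^p\ge(1-\delta)\,\alpha_j^p\Big(1+p\log\frac{\mu_j}{\alpha_j}\Big)>w^{p/q}\alpha_j^p.$$

The last step follows from (6) or (7), because $w^{p/q}/(1-\delta)=1+O(\gamma-1)$. By (3) and (4),

$$\|\beta\|^q_{\mathcal B_{s,p,q}}>(j_*+1)V^q+wA\ge(M/\gamma)^q\big(1+\rho(w-1)\big)=M^q.\qquad\square$$

### 5.4 Lower bound and conclusion

We pass from the Bayes risk to the minimax risk in the standard way. The prior is carried by a box whose dimension, side lengths and loss weights are bounded by powers of $M$. Projecting an estimator coordinatewise onto this box does not increase its loss at any point of the box. After projection, that loss is at most $M^{K'}$ for a fixed $K'$. Separating the events $\beta\in\Theta$ and $\beta\notin\Theta$, we obtain from Lemma 2 and Proposition 3

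$$B(\pi_\varepsilon)\le R_\varepsilon+M^{K'}e^{-M^\tau}=R_\varepsilon+o(1).$$

With Propositions 1, 2 and 3, this gives

$$\Psi\lesssim B(\pi_\varepsilon)\le R_\varepsilon+o(1)\lesssim\Psi,\qquad B(\pi_\varepsilon)\le\sup_{\pi\in\mathcal M_{p\vee q}}B(\pi)\lesssim\Psi.$$

Since $\Psi\to\infty$ in the present units, all three risks have order $\Psi$. Lemma 2 and Proposition 3 also give both statements about the support.

It remains to check the dependence of the constants. That of $C_2$ is given by Proposition 1. For $C_1$ we may use any admissible prior. Take $\rho=\frac12$, $\gamma=1+1/L$, $V=0$ when $V$ is free, $\mu_{j_*}=2\alpha_{j_*}$ on $\mathcal R$, and equality in (6) on $\mathcal C$. On $\mathcal C$ we have $ap\ge\frac12$, so $\kappa=1+1/(4ap)$ satisfies (2) for every $\eta\le(s+s')/2$. The constant of Proposition 2 then depends only on $s,p,q,s',p'$. For larger $\eta<s$, take $\kappa$ closer to $1$. Theorem 1 is proved. $\square$

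## 6 Appendix: The conventions of Remark 1

This section is not used in the proof. We keep the units of section 5.

*The range of $\eta$.* If $\eta\ge s$, Markov's inequality gives $2^{-j}N(j,t)\le(M2^{-ja}/t)^r$ on $\mathcal B_{\eta,r,\infty}(M)$ for $j\ge0$. The regular case of Proposition 1 then applies, with $r$ in place of $p$ and no cutoff. It yields $R_\varepsilon\lesssim M^\nu$, which is $o(\Psi)$ on $\mathcal C$.

*Condition (4).* Suppose that there is one active level $j$ and that $x=A^{1/q}/M\to0$. Then $\alpha_j\to0$, so the original construction imposes (6). Estimate each coordinate by $y_{jk}$ or by $0$, whichever has the smaller average risk. The coarse levels cost

$$O\Big(\sum_i2^{ia\nu}\min\{1,V^r2^{-iar}\}\Big)=O(V^\nu)=o(\Psi).$$

At the active level, $\mathbb E|\beta_{jk}|^r\lesssim\alpha_j^\nu\mu_j^{r-\nu}$ by (8) and (11). On $\mathcal R$ this tends to $0$, so the level costs $o(M^\nu)$. On $\mathcal C$ it costs $O\big(x^pM^p(L+\log\frac1x)^{(r-p)/2}\big)$. In both cases $B(\pi_\varepsilon)=o(\Psi)$.

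*Condition (7).* On $\mathcal R$, the original equation $\mu^p\phi(\mu+c)=\alpha^p\phi(c)$ has a real solution $c$ for every $\mu>0$. If $\mu_{j_*}\le\alpha_{j_*}$ and $V=0$, every draw has strong norm at most $(1+\delta)^{1/p}M/\gamma<M$. If instead $\mu_{j_*}^p>2^{j_*}$, then with probability at least $1-\exp(-\alpha_{j_*}^p)\gtrsim1$ some active coefficient exceeds $t=2^{j_*/p}$. This violates (1). So $\mu_{j_*}$ must be restricted from both sides.

*Maximization up to constants.* For expectations, (13) holds with a single factor $1+\delta$. Hence $\pi_\varepsilon$ satisfies the constraint defining $\mathcal M_q$ with the smaller bound $\gamma^{-q/2}M^q$. We may therefore add independent random signs of small amplitude at the level following the last active one, and remain in $\mathcal M_q$. The Bayes risk of a product prior is a sum over coordinates, so this addition strictly increases it. Thus $\pi_\varepsilon$ is not an exact maximizer.
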